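# Optimal Iterative Sketching with the SRHT from Any Starting Point and with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iterative Hessian sketch for least squares when a new subsampled randomized Hadamard transform (SRHT) is drawn at each step. Lacotte, Liu, Dobriban and Pilanci computed its rate $\rho_h$ for an isotropically distributed initial error and a fixed number of steps, in the limit of proportional dimensions. They conjectured that momentum cannot improve this rate.

We show that the rate is $\rho_h$ from every starting point, up to a relative error $d^{-1/2+\varepsilon}$ in dimension $d$. The bound holds for finite matrices, uniformly in the number of observations, and needs only $(1+\eta)d$ sketch rows. We prove the momentum conjecture, including for adaptive parameters. More generally, among methods that solve once with each sketch and retain $r$ directions, the optimal rate is $\rho_h(1-r/d)/(1-\rho_h r/d)$. The main tool is an isotropic law for the inverse of the sketched Gram matrix, which we prove by deleting rows one at a time.

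## 1 Introduction

Sketching gives inexpensive preconditioners for the least-squares problem

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\},$$

where $A\in\mathbb R^{n\times d}$ has rank $d$. The iterative Hessian sketch (IHS) of Pilanci and Wainwright [16], with momentum added, is

$$x_{t+1}=x_t-\mu_tH_t^{-1}\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad H_t:=A^\top S_t^\top S_tA, \tag{1}$$

with $x_{-1}=x_0$. The $m\times n$ sketches $S_0,S_1,\dots$ are *refreshed*, that is, independent and identically distributed. Let $U$ be the $n\times d$ matrix of left singular vectors of $A$. We measure the error by $\Delta_t:=U^\top A(x_t-x^*)$, so that $\|\Delta_t\|^2=2(f(x_t)-f(x^*))$.

Lacotte, Liu, Dobriban and Pilanci [10] analyzed (1) as $d/n\to\gamma$ and $m/n\to\xi$, building on [2, 8]. For Haar sketches they found the optimal rate

$$\rho_h=\frac{\gamma(1-\xi)}{\gamma^2+\xi-2\gamma\xi}.$$

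Their main result for the SRHT [10, Theorem 4.1] gives the same rate for fixed $t$ and $\beta_t=0$, assuming $\mathbb E[\Delta_0\Delta_0^\top]=I_d/d$. For other starting points their upper bound loses a factor $d$. They left three questions open:

- Can the isotropy assumption be removed?
- Is $\beta_t=0$ optimal for the SRHT, as they conjectured?
- Can some other use of past iterates accelerate the method?

Lacotte and Pilanci [11] showed that constant momentum does not help when the first two inverse moments of $U^\top S^\top SU$ are multiples of the identity. They noted that this property was not known for the SRHT, even approximately. They also asked for the optimal method, and its rate, in the class

$$x_{t+1}\in x_0+\operatorname{span}\{H_0^{-1}\nabla f(x_0),\dots,H_t^{-1}\nabla f(x_t)\}. \tag{2}$$

The analogous problem for one fixed sketch is treated in [12].

Later finite-sample results concern other regimes or other sketches. Sharp rates for sub-Gaussian and leverage-sparsified sketches, which have independent rows, were obtained in [6]. Niu, Liao, Ling and Mahoney [14] control the inversion bias of an SRHT sampled with replacement, with at least of order $d\log d$ rows. Yang [18] proved that two rounds of signs and Hadamard transforms give a subspace embedding with a sufficiently large constant multiple of $d$ rows. These results do not give the rate of (1) for the sketch of [10] at an arbitrary ratio $m/d>1$.

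### 1.1 Overview of the results and remaining questions

We answer the three questions for the sketch used in [10]. Our only assumption on the dimensions, apart from $d$ being large, is that

$$(1+\eta)d\le m\le(1-\eta)n \tag{3}$$

for a fixed $\eta\in(0,1)$. The ratios $n/m$ and $m/d$ may be arbitrarily large.

Theorem 3.1 gives the rate $\rho_h$ for every $A$, $b$ and $x_0$. It holds with high probability over polynomially many steps. If steps that increase $f$ are rejected, it also holds in expectation for all $t$. The same theorem shows that no choice of step sizes and momenta does better.

Theorem 4.1 determines the optimal rate as a function of memory. Past directions improve the limiting rate exactly when their number is proportional to $d$. The theorem also gives the optimal rate in the class (2).

Both theorems follow from Lemma 3.2, which describes $(U^\top S^\top SU)^{-1}v$ for each individual vector $v$. The analysis in [10] describes normalized traces.

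We do not treat $m-d=o(d)$, or methods that solve several systems with the same sketch. We have not tried to make the constants explicit.

## 2 Technical Background

**The sketch.** Let $n$ be a power of two and let $W$ be the orthogonal Walsh–Hadamard matrix, with entries $\pm n^{-1/2}$. Following [8, 10], we use the permuted form $S=BWDP$ of the transform of [1]. Here $P$ is a uniform permutation matrix, $D$ is a diagonal matrix of independent uniform signs, and $B$ keeps each row independently with probability $m/n$. The three are independent. All results also hold if $B$ keeps a uniformly random set of exactly $m$ rows.

Put $C_S:=U^\top S^\top SU$. When $H_t$ is singular, we replace it by $I_d$.

**Parameters.** From now on $\gamma=d/n$ and $\xi=m/n$. Define

$$\theta:=\frac{n-d}{m-d},\qquad \tau:=\frac d{m-d}-\frac d{n-d},\qquad \mu^*:=\frac1{\theta(1+\tau)}.$$

Then $\rho_h=\tau/(1+\tau)$. The inverse moments of [10] are $\theta_{1,h}=\theta$ and $\theta_{2,h}=\theta^2(1+\tau)$, so $\mu^*$ is the step size used there. Under (3),

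$$\eta\,d/m\le\tau\le(1+\eta^{-1})\,d/m. \tag{4}$$

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\eta$ and on the auxiliary exponents $p,\varepsilon,K$. For a matrix, $\|\cdot\|$ is the operator norm.

**Coordinates.** With $F:=U^\top A$ we have $H_t=F^\top C_{S_t}F$ and $\nabla f(x_t)=F^\top\Delta_t$. In the coordinates $x\mapsto F(x-x^*)$, the direction $H_t^{-1}g$ therefore becomes $C_{S_t}^{-1}F^{-\top}g$ whenever $C_{S_t}$ is invertible.

**Classical inequalities.** We use the following, for $p\ge2$.

- *Hypercontractivity* [4]. A polynomial $g$ of degree at most two in independent uniform signs satisfies $\|g\|_{L^p}\le(p-1)\|g\|_{L^2}$.
- *Burkholder–Rosenthal* [5]. Martingale differences $\zeta_l$ satisfy $\mathbb E|\sum\zeta_l|^p\lesssim\mathbb E(\sum\mathbb E[\zeta_l^2\mid\text{past}])^{p/2}+\sum\mathbb E|\zeta_l|^p$.
- *Lieb–Thirring* [13]. Positive semidefinite matrices $G,T$ satisfy $\operatorname{tr}(G^{1/2}TG^{1/2})^p\le\operatorname{tr}(G^pT^p)$.

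## 3 Sketching with SRHT matrices

**Theorem 3.1 (Optimal IHS with SRHT sketches).** *Fix $\eta\in(0,1)$, $\varepsilon\in(0,1/2)$ and $K\ge1$. There is $d_0=d_0(\eta,\varepsilon,K)$ such that the following holds for all $d\ge d_0$, all $m,n$ satisfying (3), and all $A,b,x_0$. Put $\delta:=d^{\varepsilon-1/2}$.*

*(a) Take $\mu_t=\mu^*$ and $\beta_t=0$. For every $T$, with probability at least $1-Td^{-K}$,*

$$\big((1-\delta)\rho_h\big)^t\|\Delta_0\|^2\le\|\Delta_t\|^2\le\big((1+\delta)\rho_h\big)^t\|\Delta_0\|^2\qquad\text{for all }t\le T. \tag{5}$$

*(b) Take the same parameters, but set $x_{t+1}=x_t$ whenever the step would increase $f$. Then both bounds in (5) hold for $\mathbb E\|\Delta_t\|^2$, for every $t\ge0$.*

*(c) Let $\mu_t,\beta_t$ be arbitrary functions of $A,b,x_0,S_0,\dots,S_t$. The lower bound in (5) holds with probability at least $1-Td^{-K}$. It also holds for $\mathbb E\|\Delta_t\|^2$, for every $t\ge0$.*

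Parts (a) and (b) remove both the isotropy assumption of [10, Theorem 4.1] and the factor $d$ of [10, Theorem 4.2]. Part (c) proves the momentum conjecture. The proof, in Appendix A.2, rests on the next lemma.

**Lemma 3.2 (Isotropic law for the inverse of an SRHT sketch).** *Assume (3) and $d\ge d_0(\eta)$. Let $U$ be any $n\times d$ matrix with orthonormal columns. On an extension of the probability space there is an event $\mathcal E$ on which $C_S$ is invertible, with $\mathbb P(\mathcal E^c)\lesssim m^{-K}$ for every $K$, such that the following holds. For a deterministic unit vector $v$, put*

$$z:=\theta^{-1}C_S^{-1}v-v.$$

*For every deterministic orthogonal projection $\Pi$ of rank $q\ge1$, every $p\ge1$ and every $\varepsilon>0$,*

$$\Big\|\mathbf 1_{\mathcal E}\Big(\|\Pi z\|^2-\frac{\tau q}{d}\Big)\Big\|_{L^p}\lesssim\frac{d^\varepsilon\sqrt q}{m}. \tag{6}$$

*In particular, $\|\mathbf 1_{\mathcal E}\,w^\top z\|_{L^p}\lesssim d^\varepsilon m^{-1/2}$ for every deterministic unit vector $w$.*

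After normalization, the sketched Newton direction is thus the exact direction plus noise of squared length about $\tau$, spread evenly over $\mathbb R^d$. The event $\mathcal E$ does not depend on $v$. Since $v^\top C_S^{-1}v=\theta(1+v^\top z)$ and $v^\top C_S^{-2}v=\theta^2\|v+z\|^2$, we obtain

$$\big\|\theta_{j,h}^{-1}\,\mathbb E[\mathbf 1_{\mathcal E}C_S^{-j}]-I_d\big\|\lesssim d^\varepsilon m^{-1/2},\qquad j=1,2.$$

This is an approximate form of the inverse moment condition of [11].

We outline the proof, which is given in Appendices A.1 and B. Start with all $n$ rows of $WDPU$, whose Gram matrix is $I_d$, and delete uniformly random rows until $m$ remain. If all leverage scores stayed equal, the rescaled inverse Gram matrix would be a martingale, and its quadratic variation would produce $\tau$.

This idea comes from the reverse iterative volume sampling of Dereziński and Warmuth [7]; see also Avron and Boutsidis [3]. There the deletion probabilities are weighted so that the martingale property is exact. With uniform deletion we must prove that the leverage scores stay nearly equal. We do so with a potential that couples the $p$-th moment of their deviations to the $(p+2)$-th moment of the off-diagonal entries of the hat matrix.

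**Remark 3.3 (Part (b) needs a safeguard).** Choose $U$ so that $WU$ has columns $\mathbf e_1,\dots,\mathbf e_{d-1}$ and $\sigma\mathbf e_d+\sqrt{1-\sigma^2}\,\mathbf e_n$. With a probability $\pi_0>0$ that does not depend on $\sigma$, we have $D=P=I_n$ and exactly the first $m$ rows are kept. Then $C_S=\operatorname{diag}(1,\dots,1,\sigma^2)$. Even when $\mathbb E[\Delta_0\Delta_0^\top]=I_d/d$, the unmodified iteration has

$$\mathbb E\|\Delta_1\|^2\ge\pi_0\,d^{-1}(1-\mu^*/\sigma^2)^2,$$

which is unbounded as $\sigma\to0$. For general sequences of data matrices, the expectations in [10, Theorems 4.1 and 4.2] must therefore also be read with such rare events excluded.

**Remark 3.4 (Haar sketches and the permutation).** If $O$ is an independent Haar orthogonal matrix and $B$ keeps exactly $m$ rows, then $SO$ is a Haar sketch. Applying Lemma 3.2 to $OU$ shows that all our theorems hold for Haar sketches. The permutation $P$ cannot be dropped from the SRHT: without it, some subspaces need of order $d\log d$ rows for $C_S$ to be invertible [17, Section 3.3].

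## 4 Sketching with memory

Let $r_0=0,r_1,r_2,\dots$ be deterministic nonnegative integers with $r_{t+1}\le r_t+1$. A *method with memory $(r_t)$* maintains an affine subspace $\mathcal A_t\ni x_t$ of dimension at most $r_t$, starting from $\mathcal A_0=\{x_0\}$. Before $S_t$ is drawn, it chooses any vector $g_t$. After $S_t$ is drawn, it chooses

$$x_{t+1}\in\mathcal A_{t+1}\subseteq\mathcal A_t+\operatorname{span}\{H_t^{-1}g_t\}.$$

The choices may depend on the whole past and on $A$ and $b$, hence even on $x^*$.

The update (1) has $r_t\le1$, with $\mathcal A_t$ the affine hull of $x_t$ and $x_{t-1}$. So does Nesterov's variant, in which $g_t$ is the gradient at an extrapolated point. Methods of the form (2) have $r_t=t$.

Another member of the class is the flexible conjugate gradient method (FCG) [15], which was combined with refreshed sketches in [11]. Its direction $\nu_t$ is obtained by orthogonalizing $H_t^{-1}\nabla f(x_t)$ against $\nu_{t-r_t},\dots,\nu_{t-1}$ in the inner product defined by $A^\top A$. It then performs an exact line search along $\nu_t$. If it reaches $x^*$, it stays there.

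Define

$$\rho(r):=\frac{\rho_h\,(1-r/d)}{1-\rho_h\,r/d},\qquad\delta_t:=\frac{d^\varepsilon}{\sqrt{d-r_t}}.$$

**Theorem 4.1 (Optimal rate for a given memory).** *In the setting of Theorem 3.1, let $T\ge1$ and suppose that $r_t\le d-4d^{2\varepsilon}$ for $t<T$.*

*(a) Every method with memory $(r_t)$ satisfies, with probability at least $1-Td^{-K}$,*

$$\|\Delta_t\|^2\ge\|\Delta_0\|^2\prod_{i<t}(1-\delta_i)\rho(r_i)\qquad\text{for all }t\le T.$$

*(b) FCG with memory $(r_t)$ satisfies, with probability at least $1-Td^{-K}$,*

$$\|\Delta_t\|^2\le\|\Delta_0\|^2\prod_{i<t}(1+\delta_i)\rho(r_i)\qquad\text{for all }t\le T.$$

*Both bounds also hold for $\mathbb E\|\Delta_t\|^2$, however large $T$ is.*

The proof is in Appendix A.3. The reason for the formula is that the stored directions are fixed before the new noise is drawn. They can therefore cancel only the fraction $r/d$ of its squared length, which replaces $\tau$ by $\tau(1-r/d)$.

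In particular, no method with memory $o(d)$ improves the rate by more than a factor $1-o(1)$, over any number of steps. With memory $\alpha d$, where $0<\alpha<1$, FCG improves it by a constant factor.

Taking $r_t=t$ gives the optimal rate in the class (2). For fixed $\alpha<1$ and $1\le t\le\alpha d$, and any $x_0\ne x^*$,

$$\inf_{\text{methods (2)}}\left(\frac{\mathbb E\|\Delta_t\|^2}{\|\Delta_0\|^2}\right)^{1/t}=\big(1+O_\alpha(d^{\varepsilon-1/2})\big)\Big(\prod_{i<t}\rho(i)\Big)^{1/t}.$$

Untruncated FCG attains this rate. For $t=o(d)$ it equals $(1+o(1))\rho_h$, so the plain IHS is already rate-optimal on such horizons.

## 5 Complexity Analysis

One iteration costs $O(nd\log n+md^2)$ operations to form and factor the sketch, and the safeguard adds $O(nd)$. By Theorem 3.1, the number of iterations needed to reach relative squared error $\kappa$ is, with high probability,

$$\big(1+O(d^{\varepsilon-1/2})\big)\frac{\log(1/\kappa)}{\log(1/\rho_h)}+O(1),$$

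provided this number is polynomial in $d$. Since $\rho_h\le d/m$, the choice $m=2d$ suffices however tall $A$ is. The accuracy $\kappa$ may depend on the dimensions.

FCG stores the vectors $\nu_i$ and $A^\top A\nu_i$, and costs an additional $O(nd+r_td)$ per step. This is dominated by the cost of refreshing the sketch.

## References

[1] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *STOC*, 2006.

[2] G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255, 2014.

[3] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[5] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

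[6] M. Dereziński, J. Lacotte, M. Pilanci and M. W. Mahoney. Newton-LESS: Sparsification without trade-offs for the sketched Newton update. *NeurIPS*, 2021.

[7] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* 19, 2018.

[8] E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.

[9] L. Erdős, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 2013.

[10] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. arXiv:2002.00864, 2020.

[11] J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.

[12] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. arXiv:2002.09488, 2020.

[13] E. H. Lieb and W. E. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, Princeton, 1976.

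[14] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

[15] Y. Notay. Flexible conjugate gradients. *SIAM J. Sci. Comput.* 22, 2000.

[16] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17, 2016.

[17] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3, 2011.

[18] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

## A Proofs of the main theorems

### A.1 The deletion process and the proof of Lemma 3.2

This subsection and Appendix B use only $(1+\eta)d\le m\le n$ and $d\ge d_0(\eta)$.

**The process.** Let $u_1^\top,\dots,u_n^\top$ be the rows of $WDPU$. Set $J_n=\{1,\dots,n\}$. Obtain $J_{k-1}$ from $J_k$ by deleting a uniform element, independently of $D$ and $P$. Let $\mathcal F_k$ be generated by $D,P,J_n,\dots,J_k$.

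Put $C_k:=\sum_{i\in J_k}u_iu_i^\top$, so that $C_n=I_d$. At a level $k\in[m,n]$ where $C_k$ is invertible, define the following, omitting the subscript $k$ when it is clear:

$$G:=C_k^{-1},\qquad\theta_k:=\frac{n-d}{k-d},\qquad M:=\frac G{\theta_k},\qquad L_{ij}:=u_i^\top Gu_j\quad(i,j\in J_k),$$

$$s:=\frac{\sqrt d}k,\qquad\omega:=\sqrt{\frac dk},\qquad c:=\frac k{k-d},\qquad X:=\frac1s\Big(L-\frac dkI\Big).$$

The matrix $L$ is an orthogonal projection, so $\sum_jL_{ij}^2=L_{ii}$. We often use $s^2=\omega^2/k$ and $\sum_{k>d}\omega_k/k\le2$.

Call level $k$ *good* if $C_k$ is invertible and $\max_{i,j}|X_{ij}|\le k^{1/8}$. Let $\mathcal G_k$ be the event that levels $n,\dots,k$ are all good, and let $\mathcal G_{n+1}$ be the sure event.

At a good level, $s|X_{jj}|\le\min(\omega,k^{-3/8})$. Hence, for large $d$,

$$L_{jj}\le\min(2\omega,\,1-\eta/4),\qquad c_j:=\frac1{1-L_{jj}}=1+O(\omega),\qquad e_j:=c_j-c=c\,c_j\,sX_{jj}. \tag{7}$$

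Also $c=1+O(\omega)$. A prime denotes the value at level $k-1$ after index $j$ is deleted, and $\partial Z:=Z'-Z$. By the Sherman–Morrison formula, the next Gram matrix is invertible and

$$G'=G+c_j\,Gu_ju_j^\top G. \tag{8}$$

Finally, put $y_i:=\sqrt{k/\theta_k}\,Gu_i$ and $\lambda:=\sqrt{(1-1/k)(1-c/k)}$. The definitions, (8) and $\theta_k/\theta_{k-1}=1-c/k$ give

$$\frac1k\sum_{j\in J_k}y_jy_j^\top=M,\qquad\sum_{j\in J_k}L_{ij}y_j=y_i, \tag{9}$$

$$y_i'=\lambda\,(y_i+c_jL_{ij}y_j),\qquad M'=\Big(1-\frac ck\Big)\Big(M+\frac{c_j}ky_jy_j^\top\Big). \tag{10}$$

**Moment notation.** The symbol $\operatorname{av}$ denotes an average over pairwise distinct indices in $J_k$. In particular, $\operatorname{av}_j$ ranges over those $j$ that differ from the other indices present. For a quantity $Y$ at level $k$, possibly carrying distinct indices, set

$$\|Y\|_p:=\big(\mathbb E[\mathbf 1_{\mathcal G_k}\operatorname{av}|Y|^p]\big)^{1/p}.$$

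Write $Y\prec\psi$, or $Y=O_\prec(\psi)$, if $\|Y\|_p\lesssim d^\varepsilon\psi$ for all $p\ge1$ and $\varepsilon>0$, uniformly in $k$. This is a moment version of the stochastic domination of [9]. By the inequalities of Minkowski, Hölder and Jensen, such bounds can be added, multiplied and averaged over an index.

The next three lemmas are proved in Appendix B.

**Lemma A.1 (The hat matrix stays flat).** *We have $\mathbb P(\mathcal G_m^c)\lesssim m^{-K}$ for every $K$. Moreover, for $i\ne j$,*

$$X_{ii}\prec1,\qquad e_j\prec s,\qquad L_{ij}\prec s,\qquad\max_{j\ne i}L_{ij}^2\prec\omega/k,\qquad\|M\|\prec1.$$

**Lemma A.2 (Summing increments).** *Let $Z=Z_k$ be a real $\mathcal F_k$-measurable quantity, defined on $\mathcal G_{k+1}$ and carrying at most one index $i\in J_k$. Let $\chi$ differ from $\partial Z$ by an $\mathcal F_k$-measurable term that does not depend on the deleted index $j$.*

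*(a) Suppose that $Z_n\prec1$, $\chi\prec\omega$ and $\operatorname{av}_j\chi^2\prec\omega/k$. Suppose also that $\|\operatorname{av}_j\partial Z\|_p\lesssim(\omega/k)(\|Z\|_p+d^\varepsilon)$ for all $p,\varepsilon$. Then $Z\prec1$.*

*(b) Let $a\in\{1/2,1\}$ and let $\psi>0$ not depend on $k$. Suppose that $Z_n=0$, $\chi\prec\psi\omega k^{-a}$, $\operatorname{av}_j\chi^2\prec\psi^2k^{-2a-1}$ and $\operatorname{av}_j\partial Z\prec\psi k^{-a-1}$. Then $Z\prec\psi k^{-a}$.*

**Lemma A.3 (The vectors $y_i$ stay isotropic).** *Uniformly over deterministic unit vectors $w$ and orthogonal projections $\Pi$ of rank $q\ge1$,*

$$w^\top y_i\prec1,\qquad\|\Pi y_i\|^2-q\prec\sqrt q.$$

**Proof of Lemma 3.2.** Put $z_k:=M_kv-v$, so that $z_n=0$. Put $a_j:=v^\top y_j$, so that $a_j\prec1$. By (9) and (10), the increment $h:=\partial z$ satisfies

$$h=\frac1k\Big[\Big(1-\frac ck\Big)c_ja_jy_j-cMv\Big],\qquad\operatorname{av}_jh=\frac1k\Big[\Big(1-\frac ck\Big)\operatorname{av}_j(e_ja_jy_j)-\frac{c^2}kMv\Big].$$

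Cauchy–Schwarz and (9) give $\|\operatorname{av}_j(e_ja_jy_j)\|^2\le\|M\|\operatorname{av}_j(e_j^2a_j^2)\prec s^2$. Therefore

$$\|\operatorname{av}_jh\|\prec s/k\le k^{-3/2}. \tag{11}$$

*Step 1: linear forms.* By Lemma A.3, $w^\top h\prec1/k\le\omega k^{-1/2}$. Apply Lemma A.2(b) to $w^\top z$, with $\chi=w^\top h$, $a=1/2$ and $\psi=1$. Summing squares over an orthonormal basis of the range of $\Pi$, we obtain

$$w^\top z\prec k^{-1/2},\qquad\|\Pi z\|^2\prec q/k. \tag{12}$$

*Step 2: drift of the quadratic form.* Let

$$Z:=\|\Pi z\|^2-q\Big(\frac1{k-d}-\frac1{n-d}\Big),\qquad\chi:=2\langle\Pi z,h\rangle+\|\Pi h\|^2.$$

Then $Z_n=0$ and

$$\partial Z=\chi-\frac q{(k-d)(k-d-1)}=\chi-\frac{c^2q}{k^2}+O\Big(\frac q{k^3}\Big).$$

Expand $\|\Pi h\|^2$. Lemmas A.1 and A.3 and the inequality $qs\le\sqrt q$ give

$$k^2\|\Pi h\|^2=c^2q\,a_j^2+O_\prec(\sqrt q).$$

By (9) and (12), $\operatorname{av}_ja_j^2=1+v^\top z=1+O_\prec(k^{-1/2})$. By (11) and (12), $\langle\Pi z,\operatorname{av}_jh\rangle\prec\sqrt q/k^2$. The leading terms $c^2q/k^2$ cancel. Since $q\le k$, what remains is

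$$\operatorname{av}_j\partial Z\prec\sqrt q/k^2.$$

*Step 3: fluctuations of the quadratic form.* From $\|\Pi h\|\prec\sqrt q/k$ and (12), we get $\chi\prec qk^{-3/2}\le\sqrt q\,\omega/k$.

For any $\varepsilon>0$, splitting according to whether $a_j^2\le d^\varepsilon$ gives

$$\big\|\operatorname{av}_j(a_j^2\,y_jy_j^\top)\big\|\le d^\varepsilon\|M\|+d^{-1}\operatorname{av}_j\big(|a_j|^{2+2/\varepsilon}\|y_j\|^2\big).$$

The last term is $\prec1$, because $\|y_j\|^2\prec d$. As $\varepsilon$ is arbitrary, the left side is $\prec1$. Hence $\|\operatorname{av}_j(hh^\top)\|\prec k^{-2}$, and

$$\operatorname{av}_j\chi^2\lesssim\|\Pi z\|^2\,\|\operatorname{av}_j(hh^\top)\|+\operatorname{av}_j\|\Pi h\|^4\prec q/k^3.$$

Lemma A.2(b), with $a=1$ and $\psi=\sqrt q$, yields $Z\prec\sqrt q/k$. Taking $k=m$ and $\mathcal E=\mathcal G_m$ proves the lemma when exactly $m$ rows are kept.

*Step 4: independent row sampling.* Realize the sampled set as $J_{\tilde m}$, where $\tilde m\sim\mathrm{Binomial}(n,m/n)$ is independent of everything else. Let

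$$\mathcal E:=\{|\tilde m-m|\le\eta m/4\}\cap\mathcal G_{\tilde m}.$$

The first event fails with probability exponentially small in $m$. It implies $\tilde m\ge(1+\eta/2)d$. Conditionally on such a value of $\tilde m$, Steps 1–3 apply with $\eta/2$ in place of $\eta$.

In this step, $\prec$ refers to moments on $\mathcal E$. Binomial moment bounds give $\tilde m-m\prec\sqrt m$, and so

$$\kappa:=\frac{\theta_{\tilde m}}\theta-1\prec m^{-1/2},\qquad\frac1{\tilde m-d}-\frac1{m-d}\prec m^{-3/2}.$$

We have $z=(1+\kappa)z_{\tilde m}+\kappa v$. By (12), $\langle\Pi v,z_{\tilde m}\rangle\prec m^{-1/2}$ and $\|\Pi z_{\tilde m}\|^2\prec q/m$. It follows that

$$\|\Pi z\|^2-\|\Pi z_{\tilde m}\|^2\prec qm^{-3/2}+m^{-1}\le2\sqrt q/m.$$

The centering term changes by $O_\prec(qm^{-3/2})$, so (6) follows. ∎

### A.2 Proof of Theorem 3.1

We first restate Lemma 3.2 in terms of relative errors. For $0\le r\le d-4d^{2\varepsilon}$, put

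$$\tau_r:=\tau(1-r/d),\qquad\delta:=d^\varepsilon/\sqrt{d-r}\le1/2.$$

Then $\rho(r)=\tau_r/(1+\tau_r)$. By (4), both $\tau_r$ and $\rho(r)$ are of order $(d-r)/m$.

Let $\Pi$ have rank between $d-r-2$ and $d-r$, and let $w$ be a unit vector. Lemma 3.2 with exponent $\varepsilon/2$ gives, for every $p$,

$$\big\|\mathbf 1_{\mathcal E}\big(\|\Pi z\|^2/\tau_r-1\big)\big\|_{L^p}+\big\|\mathbf 1_{\mathcal E}\,w^\top z\big\|_{L^p}\lesssim d^{-\varepsilon/2}\delta. \tag{13}$$

Because $S_t$ is independent of the past, (13) applies conditionally when $v,w,\Pi$ are determined before $S_t$ is drawn.

Now take $r=0$ and condition on the past. If $\Delta_t=0$, then $\Delta_{t+1}=0$. Otherwise let $v=\Delta_t/\|\Delta_t\|$. On $\mathcal E$,

$$\frac{\Delta_{t+1}}{\|\Delta_t\|}=v-\frac{v+z}{1+\tau}=\frac{\tau v-z}{1+\tau}.$$

The ratio $\Gamma:=\|\Delta_{t+1}\|^2/\|\Delta_t\|^2$ therefore satisfies

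$$\Gamma-\rho_h=\frac{\|z\|^2-\tau-2\tau\,v^\top z}{(1+\tau)^2},\qquad\|\mathbf 1_{\mathcal E}(\Gamma-\rho_h)\|_{L^p}\lesssim d^{-\varepsilon/2}\delta\rho_h.$$

Markov's inequality with large $p$ gives $\mathbb P(|\Gamma-\rho_h|>\delta\rho_h)\le d^{-K}$ for $d\ge d_0$. A union bound over the steps proves (a).

With the safeguard, the ratio is $\min(\Gamma,1)$. Since $\rho_h<1$ and $\delta\rho_h\gtrsim d^\varepsilon/m$,

$$\mathbb E|\min(\Gamma,1)-\rho_h|\le\mathbb E\big[\mathbf 1_{\mathcal E}|\Gamma-\rho_h|\big]+\mathbb P(\mathcal E^c)\le\delta\rho_h$$

for $d\ge d_0$. Iterating this conditional bound proves (b).

For (c), apply Theorem 4.1(a) with $r_t=\min(t,1)$ and exponent $\varepsilon/2$, and use $\rho(1)\ge(1-1/d)\rho_h$. The proof of that theorem uses only Lemma 3.2 and (13). ∎

### A.3 Proof of Theorem 4.1

Condition on the past at step $t$, and write $r=r_t$ and $\delta=\delta_t$. In the coordinates of Section 2, $\mathcal A_t$ becomes $\Delta_t^\circ+V$, where $\dim V\le r$ and $\Delta_t^\circ\perp V$. Thus $\|\Delta_t\|\ge\|\Delta_t^\circ\|$ and $\Delta_0^\circ=\Delta_0$.

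Suppose that $\Delta_t^\circ$ and $g_t$ are nonzero. Let $w$ and $v$ be the unit vectors in the directions of $\Delta_t^\circ$ and $F^{-\top}g_t$, respectively. Let $\Pi_1$ project onto $(V+\mathbb Rw)^\perp$.

On $\mathcal E$ the new direction is proportional to $v+z$. By projecting onto $V^\perp$, we see that the squared distance from $0$ to $\Delta_t^\circ+V+\mathbb R(v+z)$ equals $\Gamma\|\Delta_t^\circ\|^2$, where

$$\Gamma=\frac{\|\Pi_1(v+z)\|^2}{\|\Pi_1(v+z)\|^2+(w^\top(v+z))^2}. \tag{14}$$

If the denominator vanishes, $\Gamma=1$.

*Lower bound.* Choose a projection $\Pi$ of rank $d-r-2$ whose range is orthogonal to $V$, $w$ and $v$. Then

$$\|\Pi_1(v+z)\|\ge\|\Pi z\|,\qquad|w^\top(v+z)|\le1+|w^\top z|.$$

By (13) and Markov's inequality, with conditional probability at least $1-d^{-K}$, the event $\mathcal E$ holds, $\|\Pi z\|^2\ge(1-\delta/8)\tau_r$, and $|w^\top z|\le\delta/8$. In that case

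$$\Gamma\ge\frac{1-\delta/8}{(1+\delta/8)^2}\,\rho(r)\ge(1-\delta/2)\rho(r).$$

The inclusion defining $\mathcal A_{t+1}$ then gives

$$\|\Delta_{t+1}^\circ\|^2\ge(1-\delta/2)\rho(r)\|\Delta_t^\circ\|^2.$$

This inequality is immediate if $\Delta_t^\circ=0$ or $g_t=0$. A union bound proves the probability statement. Since $(1-d^{-K})(1-\delta/2)\ge1-\delta$, taking conditional expectations and iterating proves the expectation statement.

*Upper bound.* Until FCG reaches $x^*$, its stored directions are nonzero and pairwise conjugate, and $x_t$ minimizes $f$ on

$$\mathcal A_t=x_t+\operatorname{span}\{\nu_{t-r_t},\dots,\nu_{t-1}\}.$$

We check this by induction. At such a minimizer, $\nabla f(x_t)^\top\nu_t=\nabla f(x_t)^\top H_t^{-1}\nabla f(x_t)>0$, so $\nu_t\ne0$. By conjugacy, the line search minimizes $f$ on $\mathcal A_t+\mathbb R\nu_t$. The condition $r_{t+1}\le r_t+1$ ensures that no discarded direction returns.

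Consequently $\Delta_t^\circ=\Delta_t$, $v=w$, and $\Pi_1$ has rank $d-r-1$. The error ratio is always at most $1$. On $\mathcal E$ it equals (14), which becomes

$$\Gamma=\frac{\|\Pi_1z\|^2}{\|\Pi_1z\|^2+(1+v^\top z)^2}.$$

Let $\mathcal E':=\mathcal E\cap\{|v^\top z|\le1/2\}$. Lemma 3.2 and Markov's inequality give $\mathbb P(\mathcal E'^c)\lesssim m^{-K'}$ for every $K'$. The map $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, so on $\mathcal E'$,

$$|\Gamma-\rho(r)|\lesssim\big|\|\Pi_1z\|^2-\tau_r\big|+\tau_r|v^\top z|.$$

By (13), $\|\mathbf 1_{\mathcal E'}(\Gamma-\rho(r))\|_{L^p}\lesssim d^{-\varepsilon/2}\delta\rho(r)$. Also $\delta\rho(r)\gtrsim d^\varepsilon/m$, so the contribution of $\mathcal E'^c$ to the expectation is negligible.

The error ratio is therefore at most $(1+\delta)\rho(r)$, both in conditional expectation and with conditional probability at least $1-d^{-K}$. Iterating completes the proof. ∎

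## B Proofs of the auxiliary lemmas

### B.1 Flatness of the hat matrix (Lemma A.1)

Fix an even $p\ge2$, put $\bar p:=p+2$, and define

$$\Phi_k:=1+\operatorname{av}_iX_{ii}^p+\operatorname{av}_{i,l}X_{il}^{\bar p}.$$

The main task is to show that

$$\mathbb E[\mathbf 1_{\mathcal G_{k+1}}\Phi_k]\lesssim1\qquad(m\le k\le n). \tag{15}$$

*Step 1: the initial level.* Put $Q:=PUU^\top P^\top$. At level $n$,

$$L_{il}=\sum_aW_{ia}W_{la}Q_{aa}+\sum_{a\ne a'}W_{ia}W_{la'}D_{aa}D_{a'a'}Q_{aa'}.$$

Given $P$, the second sum is a centered quadratic polynomial in independent signs. Its variance is at most $2\|Q\|_F^2/n^2=2d/n^2$.

The first sum equals $d/n$ when $i=l$. When $i\ne l$, half of the numbers $nW_{ia}W_{la}$ equal $1$ and half equal $-1$. Match each position $a$ of the first kind with a position $\bar a$ of the second kind. The law of $P$ is invariant under independent swaps within these pairs. The first sum therefore has the law of

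$$\frac1n\sum_{\text{pairs}}\pm(Q_{aa}-Q_{\bar a\bar a}),$$

with independent signs that are independent of $Q$. Its conditional variance is at most $n^{-2}\sum_aQ_{aa}^2\le d/n^2$. Hypercontractivity now gives $\mathbb E\Phi_n\lesssim1$.

In Steps 2 and 3, level $k$ is good. For $j\notin\{i,l\}$, including the case $i=l$, (8) gives

$$\partial X_{il}=d^{-1/2}\big((k-1)c_jL_{ij}L_{jl}-L_{il}\big). \tag{16}$$

The conditional expectation of an average over surviving indices is the joint average over those indices and a distinct index $j$. For even $\ell\ge2$ we use

$$(x+y)^\ell\le x^\ell+\ell x^{\ell-1}y+O_\ell(x^{\ell-2}y^2+y^\ell). \tag{17}$$

*Step 2: off-diagonal entries.* Let $R:=L\operatorname{diag}(e_j)L$. Since $L^2=L$, for $i\ne l$,

$$\sum_{j\ne i,l}c_jL_{ij}L_{jl}=(c-c_iL_{ii}-c_lL_{ll})L_{il}+R_{il}.$$

With (7) and (16), this gives

$$|\operatorname{av}_j\partial X_{il}|\lesssim k^{-1}\big(\omega|X_{il}|+|R_{il}|/s\big).$$

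Because $R$ is symmetric and $\|L\|\le1$,

$$\sum_{i,l}R_{il}^{\bar p}\le\sum_i\big((R^2)_{ii}\big)^{\bar p/2}\le\operatorname{tr}R^{\bar p}\le\sum_je_j^{\bar p}.$$

At a good level $X_{jj}^2\le k^{1/4}$, so

$$\operatorname{av}_{i,l}(R_{il}/s)^{\bar p}\lesssim k^{-1}\operatorname{av}_jX_{jj}^{p+2}\le k^{-3/4}\Phi_k.$$

By Hölder's inequality, the first-order term in (17) satisfies

$$\big|\operatorname{av}_{i,l,j}X_{il}^{\bar p-1}\partial X_{il}\big|\lesssim k^{-1}\big(\omega+k^{-3/(4\bar p)}\big)\Phi_k.$$

For the remainder, (16) gives $|\partial X_{il}|\lesssim|X_{ij}L_{jl}|+|X_{il}|/k$. For $\ell\in\{2,\bar p\}$, Young's inequality and $|L_{jl}|\le1$ give

$$|X_{il}|^{\bar p-\ell}|\partial X_{il}|^\ell\lesssim(X_{il}^{\bar p}+X_{ij}^{\bar p})L_{jl}^2+k^{-2}X_{il}^{\bar p}.$$

Average $X_{il}^{\bar p}L_{jl}^2$ first over $j$, and $X_{ij}^{\bar p}L_{jl}^2$ first over $l$. The row and column sums of $(L_{jl}^2)$ are at most $2\omega$. The averaged remainder is therefore $O(\omega\Phi_k/k)$.

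*Step 3: diagonal entries.* We have $\sum_{j\ne i}L_{ij}^2=L_{ii}(1-L_{ii})$ and $c(1-L_{ii})=1-csX_{ii}$. Thus (16) gives

$$\operatorname{av}_j\partial X_{ii}=d^{-1/2}\Big(-csX_{ii}L_{ii}+\sum_{j\ne i}e_jL_{ij}^2\Big)=O\Big(\frac1k\Big)\Big(\omega|X_{ii}|+\sum_{j\ne i}L_{ij}^2|X_{jj}|\Big).$$

Since $|X_{ii}|^{p-1}|X_{jj}|\le X_{ii}^p+X_{jj}^p$, the averaged first-order term is $O(\omega\Phi_k/k)$.

Next, $|\partial X_{ii}|\lesssim|X_{ij}L_{ij}|+s+|X_{ii}|/k$. For $\ell\in\{2,p\}$,

$$|X_{ii}|^{p-\ell}|\partial X_{ii}|^\ell\lesssim(X_{ii}^p+X_{ij}^p)L_{ij}^2+s^2(1+X_{ii}^p).$$

Here $X_{ij}^pL_{ij}^2=s^2X_{ij}^{\bar p}$, which is the reason for the two exponents in $\Phi_k$. As $s^2\le\omega/k$, the averaged remainder is again $O(\omega\Phi_k/k)$.

*Step 4: the entry bounds.* Steps 2 and 3 show that, on $\mathcal G_k$,

$$\mathbb E[\Phi_{k-1}\mid\mathcal F_k]\le\Big(1+O\Big(\frac{\omega_k+k^{-3/(4\bar p)}}k\Big)\Big)\Phi_k.$$

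The product of these factors over all $k>d$ is $O(1)$. Together with Step 1 and $\mathcal G_k\subseteq\mathcal G_{k+1}$, this proves (15).

On $\mathcal G_{k+1}\setminus\mathcal G_k$, the matrix $C_k$ is invertible and $\Phi_k\ge k^{p/8-2}$. By Markov's inequality,

$$\mathbb P(\mathcal G_m^c)\lesssim\sum_{k\ge m}k^{2-p/8}\lesssim m^{-K}$$

for sufficiently large $p$.

The bounds on $X_{ii}$, $e_j$ and $L_{ij}$ follow from (15) and (7). Bounding a maximum by a sum gives, for $p\ge2$,

$$\Big\|\max_{j\ne i}L_{ij}^2\Big\|_p\lesssim k^{1/p}s^2=\frac\omega k\,k^{1/p}\sqrt{\frac dk}\le d^{1/p}\,\frac\omega k.$$

The norms increase with $p$, so taking $p$ large proves $\max_{j\ne i}L_{ij}^2\prec\omega/k$.

*Step 5: the operator norm.* By (8), $G'=G^{1/2}TG^{1/2}$, where $T=I+c_jxx^\top$ and $x=G^{1/2}u_j$. Since $1+c_j\|x\|^2=c_j$,

$$T^p=I+(c_j+c_j^2+\dots+c_j^p)\,xx^\top.$$

The Lieb–Thirring inequality and (7) give

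$$\operatorname{tr}(G')^p\le\operatorname{tr}G^p+(p+O(\omega))\,u_j^\top G^{p+1}u_j.$$

Moreover $\sum_{j\in J_k}u_j^\top G^{p+1}u_j=\operatorname{tr}G^p$. Hence, on $\mathcal G_k$,

$$\mathbb E[\operatorname{tr}M_{k-1}^p\mid\mathcal F_k]\le\Big(1-\frac ck\Big)^p\Big(1+\frac{p+O(\omega)}k\Big)\operatorname{tr}M_k^p\le e^{O(\omega/k)}\operatorname{tr}M_k^p.$$

Starting from $M_n=I_d$, we obtain $\mathbb E[\mathbf 1_{\mathcal G_k}\|M_k\|^p]\lesssim d$ for every even $p$. Thus $\|M\|\prec1$. ∎

### B.2 Summing the increments (Lemma A.2)

If $Z$ carries an index, continue the deletions until a single index $i^*$ remains. Evaluate $Z$ at $i^*$ and add $i^*$ to the filtration. Given $\mathcal F_l$, the index $i^*$ is uniform on $J_l$. Given $\mathcal F_l$ and $i^*$, the next deleted index is uniform on $J_l\setminus\{i^*\}$. The averaged norms $\|\cdot\|_p$ thus become ordinary $L^p$ norms, and $\operatorname{av}_j$ becomes a conditional expectation.

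On $\mathcal G_k$, with or without an index,

$$Z_k=Z_n+\sum_{l>k}\mathbf 1_{\mathcal G_l}\operatorname{av}_j\partial Z_l+\sum_{l>k}\mathbf 1_{\mathcal G_l}(\chi_l-\operatorname{av}_j\chi_l).$$

The last sum is a martingale as the level decreases. For $p\ge4$, the inequalities of Burkholder–Rosenthal and Minkowski give

$$\|Z_k\|_p\lesssim\|Z_n\|_p+\sum_{l>k}\|\operatorname{av}_j\partial Z_l\|_p+\Big(\sum_{l>k}\|\operatorname{av}_j\chi_l^2\|_{p/2}\Big)^{1/2}+\Big(\sum_{l>k}\|\chi_l\|_p^p\Big)^{1/p}.$$

We have $\sum_{l>d}\omega_l^p\le d$ and $\sum_{l>d}\omega_l/l\le2$.

In case (a), it follows that

$$\|Z_k\|_p\lesssim d^{\varepsilon+1/p}+\sum_{l>k}\frac{\omega_l}l\|Z_l\|_p.$$

The discrete Grönwall inequality gives $\|Z_k\|_p\lesssim d^{\varepsilon+1/p}$.

In case (b), direct summation gives $\|Z_k\|_p\lesssim d^{\varepsilon+1/p}\psi k^{-a}$.

Both claims follow by taking $p$ large and using monotonicity of the norms. ∎

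### B.3 Isotropy of the vectors $y_i$ (Lemma A.3)

At level $n$, conditionally on $P$, we have $y_i=(PU)^\top\zeta$ for a vector $\zeta$ of independent signs. So $w^\top y_i$ is centered with variance $1$, and $\|\Pi y_i\|^2$ has mean $q$ and variance at most $2q$. Hypercontractivity gives both claims at level $n$. It remains to check the other hypotheses of Lemma A.2(a).

*Linear forms.* Put $a_i:=w^\top y_i$. By (9), $\operatorname{av}_ja_j^2\lesssim\|M\|\prec1$, and in particular $a_j\prec\sqrt k$. By (10),

$$\partial a_i=(\lambda-1)a_i+\chi,\qquad\chi:=\lambda c_jL_{ij}a_j.$$

Lemma A.1 gives

$$\chi\prec s\sqrt k=\omega,\qquad\operatorname{av}_j\chi^2\lesssim\|M\|\max_{j\ne i}L_{ij}^2\prec\omega/k.$$

By the second identity in (9),

$$\operatorname{av}_j\partial a_i=\Big(\lambda-1+\frac{\lambda c(1-L_{ii})}{k-1}\Big)a_i+\lambda\operatorname{av}_j(e_jL_{ij}a_j).$$

The coefficient of $a_i$ is $O(\omega/k)$, because $\lambda=1-1/k+O(\omega/k)$ and $c(1-L_{ii})=1+O(\omega)$. By Cauchy–Schwarz, the last term is at most

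$$\big(\operatorname{av}_je_j^2L_{ij}^2\big)^{1/2}\big(\operatorname{av}_ja_j^2\big)^{1/2}\prec s^2\le\omega/k$$

in absolute value. Lemma A.2(a) gives $a_i\prec1$.

*Quadratic forms.* Put $N_{ij}:=y_i^\top\Pi y_j$ and $Z_i:=(N_{ii}-q)/\sqrt q$, where the subscript now denotes the row index. Apply the first part to an orthonormal basis of the range of $\Pi$. Together with (9), this gives

$$N_{ii}\prec q,\qquad N_{ij}\prec q,\qquad\operatorname{av}_jN_{ij}^2\lesssim\|M\|N_{ii}\prec q.$$

By (10), $\partial Z_i=(\lambda^2-1)N_{ii}/\sqrt q+\chi$, where

$$\chi:=\frac{\lambda^2}{\sqrt q}\big(2c_jL_{ij}N_{ij}+c_j^2L_{ij}^2N_{jj}\big).$$

Thus $\chi\prec s\sqrt q\le\omega$. The bound on $\max_{j\ne i}L_{ij}^2$ gives $\operatorname{av}_j\chi^2\prec\omega/k+s^4q\le2\omega/k$.

For the drift we use $sq\le\omega^2\sqrt q$ and $ks^2=\omega^2$. By (9) and Cauchy–Schwarz,

$$\sum_{j\ne i}c_jL_{ij}N_{ij}=c(1-L_{ii})N_{ii}+\sum_{j\ne i}e_jL_{ij}N_{ij}=N_{ii}+O_\prec(\omega^2\sqrt q).$$

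Next, $c^2L_{ii}(1-L_{ii})=c-1+O_\prec(s)$ and $c_j^2-c^2\prec s$. Substituting $N_{jj}=q+\sqrt qZ_j$ gives

$$\sum_{j\ne i}c_j^2L_{ij}^2N_{jj}=(c-1)q+c^2\sqrt q\sum_{j\ne i}L_{ij}^2Z_j+O_\prec(\omega^2\sqrt q).$$

Both sums are $O_\prec(q)$, and $\lambda^2=1-(1+c)/k+O(k^{-2})$. The leading terms combine as

$$-(1+c)N_{ii}+2N_{ii}+(c-1)q=(1-c)\sqrt q\,Z_i.$$

Therefore

$$k\operatorname{av}_j\partial Z_i=(1-c)Z_i+c^2\sum_{j\ne i}L_{ij}^2Z_j+O_\prec(\omega^2).$$

We have $c-1=O(\omega)$. The matrix $(L_{ij}^2\mathbf 1_{i\ne j})$ has row and column sums at most $2\omega$, so its norm on every $\ell^p$ is at most $2\omega$. It follows that

$$\|\operatorname{av}_j\partial Z\|_p\lesssim\frac\omega k\big(\|Z\|_p+d^\varepsilon\big).$$

Lemma A.2(a) gives $Z_i\prec1$, as required. ∎
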